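# SHARP LIMITS ON ADAPTIVE STATE AGGREGATION FOR THE ON-POLICY TD(0) CRITIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the worst-case equilibrium error of the on-policy TD(0) critic when its $m$ meta-states are chosen optimally for the finite irreducible Markov chain at hand. Costs and normalized values lie in $[0,1]$, the effective horizon is $H\ge2$, and all rates are capped at 1. For partitions, the root mean square error is $\Theta(\sqrt H/m)$: we construct one chain that defeats every partition into $m$ cells. A randomized memoryless encoder lowers the rate to $\Theta(1/m+H/m^2)$. If stationary probabilities are at most $m^{-5}$ and holding probabilities at most $1/2$, partitions attain this better rate too, but clustering by value in general does not. In the maximum norm the rate is $\Theta(H/m)$ in all these cases.

KEY WORDS: reinforcement learning, state aggregation, temporal differences, quantization, minimax lower bounds.

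## 1 INTRODUCTION

A learning controller that sees the plant through a channel of $\log_2 m$ bits per step must work with $m$ meta-states. Baras and Borkar [2] treat the choice of these meta-states as part of the learning problem. Their critic runs TD(0) along one trajectory, so each state is weighted by its stationary probability. Their error estimate, taken from [11], is the oscillation of the value function within a cell times the horizon $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. They therefore form the cells by mean square quantization of an estimated value function. Clustering by value is also used in [3], [4].

For values normalized to $[0,1]$, the known estimates for such clustering are $H/m$ in the maximum norm [11] and $\sqrt H/m$ in root mean square [12], [13]. Merely representing the value function with $m$ levels costs only $1/m$. Amplification of the representation error is known to be unavoidable when the partition or the features are *prescribed* [1], [6], [11] (see [14] for the resulting policies). Those examples leave open what a designer can achieve who chooses the aggregation after seeing the chain. Li and Bertsekas [5], who extend the bound of [11] to soft aggregation, close by asking whether aggregate states selected with knowledge of the value function can improve it.

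We answer this for the fixed-policy critic of [2]. The table gives the error of the best encoder on the worst chain, up to absolute constants and capped at 1. A chain is *$m$-diffuse* if all stationary probabilities are at most $m^{-5}$ and all holding probabilities are at most $1/2$.

| Encoders allowed | R.m.s., all chains | R.m.s., $m$-diffuse chains | Maximum norm, either class |
|---|---|---|---|
| Partitions by value | $\sqrt H/m$ | $\sqrt H/m$ | $H/m$ |
| All partitions | $\sqrt H/m$ | $1/m+H/m^2$ | $H/m$ |
| Randomized encoders | $1/m+H/m^2$ | $1/m+H/m^2$ | $H/m$ |

The upper bounds $\sqrt H/m$ and $H/m$ are the known ones. Our contribution is the lower bounds and the upper bounds $1/m+H/m^2$. Thus no clustering algorithm can improve the worst-case order of the known guarantees over all chains. Yet for $m\ge H$, a private coin at the encoder removes the horizon from the root mean square error altogether. On diffuse chains, the coin need only be tossed once per state, at design time.

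Several ingredients have antecedents. Randomized encoders are the soft aggregations of [10]. The Dirichlet form of a reversible chain is applied to TD learning in [7], and the distortion of slow modes by lumping is familiar from Markov state models [9]. Unbiased rounding to neighbouring grid points underlies dual quantization [8] and the moment matching of [15]. The latter uses freely chosen representative states and smoothness of the dynamics. Here the trajectory dictates the weights and the chain is arbitrary, which calls for a different placement of the grid.

Section 2 sets up the problem. Section 3 contains the lower bounds, the main one being Theorem 3.2. Section 4 constructs the better encoders and assembles the table.

## 2 THE AGGREGATION PROBLEM

Let $X(n)$ be an irreducible chain on a finite set $S$, with transition matrix $P$, stationary law $\Phi$ and cost $g:S\to[0,1]$. It may be a controlled chain under a fixed policy. Throughout, $H=1/(1-\alpha)\ge2$, $m\ge2$, and $c$ denotes a positive absolute constant. The normalized value function $V:S\to[0,1]$ solves
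$$V=(1-\alpha)g+\alpha PV,\qquad\text{equivalently}\qquad g=V+(H-1)(I-P)V .$$
Multiplying values and errors by $H$ gives the units of [2].

An *encoder* is a stochastic matrix $K(x,i)$, $x\in S$, $1\le i\le m$. At time $n$ it emits a symbol $J(n)$ with law $K(X(n),\cdot)$, using fresh randomness. It is a *partition* if the symbol is a function of the state, and a *partition by value* if the symbol is a function of $V(X(n))$. The critic is
$$W_i(n+1)=W_i(n)+a(n)\mathbf 1\{J(n)=i\}\big[(1-\alpha)g(X(n))+\alpha W_{J(n+1)}(n)-W_i(n)\big].$$
Let $(X,J)$ and $(X',J')$ be consecutive pairs in stationarity, and discard symbols of probability zero. The equilibrium of the critic is the unique solution of
$$W_i=E\big[(1-\alpha)g(X)+\alpha W_{J'}\mid J=i\big].$$
This is the limit in Lemma 3.2 of [2], applied to the chain $(X(n),J(n))$. All our results concern this equilibrium. Set
$$Y=W_J,\qquad D=V(X)-Y .$$
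The errors in the table are $\|D\|_2=(ED^2)^{1/2}$ and the essential supremum $\|D\|_\infty$. Both are at most 1. A prime denotes evaluation at $(X',J')$, and $\Delta u=u'-u$. Subtracting the equations for $V$ and $W$ shows that $W$ is characterized by
$$E[D-\alpha D'\mid J]=0. \tag{2.1}$$
In particular, $ED=0$. For a fixed encoder, $D$ is linear in $V$ and is unchanged when a constant is added to $V$.

The known bounds follow at once. By (2.1), $D=(V(X)-E[V(X)|J])+\alpha E[D'|J]$. The two terms are orthogonal, so
$$\|D\|_2^2\le \frac{E\operatorname{Var}(V(X)\mid J)}{1-\alpha^2}\le H\,E\operatorname{Var}(V(X)\mid J). \tag{2.2}$$
Cutting the range of $V$ into $m$ equal intervals, and using the same decomposition for the maximum norm, gives
$$\|D\|_2\le \sqrt H/(2m),\qquad \|D\|_\infty\le H/m. \tag{2.3}$$

If $P$ is reversible, the two consecutive pairs are exchangeable. For functions $u,w$ of $(X,J)$ we then have the symmetric expression
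$$H\,E[u(w-\alpha w')]=E[uw]+\tfrac{H-1}{2}E[\Delta u\,\Delta w]. \tag{2.4}$$

## 3 LOWER BOUND ANALYSIS

Our examples have a single action, so they also apply to the actor-critic scheme of [2], whatever partition it settles on.

Let $Q$ be the walk on $\{1,\dots,\ell\}$, $\ell\ge2$, that steps left or right with probability $1/2$ each and stays put when blocked. Define
$$\varphi(x)=\tfrac14\Big(1-\cos\frac{\pi(x-1/2)}{\ell}\Big)\in[0,\tfrac12].$$
Then $\varphi-1/4$ is an eigenfunction of $Q$ with eigenvalue $\cos(\pi/\ell)$, and
$$0<\varphi(x+1)-\varphi(x)\le\frac1\ell,\qquad \varphi(\ell)-\varphi(1)\ge\frac13,\qquad |(I-Q)\varphi|\le\frac{\pi^2}{8\ell^2}. \tag{3.1}$$

**Theorem 3.1** For all $H,m$ there is a symmetric chain with at most $\max\{6m,3\sqrt H\}$ states on which every encoder satisfies
$$\|D\|_2\ge c\min\{1,\ 1/m+H/m^2\}.$$

**Proof** Take $P=Q$, $\ell=\max\{6m,\lceil\sqrt{5H}\rceil\}$ and $V=\varphi+1/4$. By (3.1), $g$ takes values in $[0,1]$. By (2.1) and the symmetry of (2.4),
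$$H\,E[D(D-\alpha D')]=H\,E[V(X)(D-\alpha D')]=E[D\,g(X)].$$
Hence
$$E|D|\ge\tfrac{H-1}2E(\Delta D)^2. \tag{3.2}$$

Draw one symbol independently at each state $x$. Let $Y_x,D_x$ be the resulting estimates and errors, and let $T=\sum_x|D_{x+1}-D_x|$. The sequence $Y_1,\dots,Y_\ell$ reaches a new strict maximum at most $m$ times. Summing its increments at those times gives $Y_\ell-Y_1\le m/\ell+T\le 1/6+T$. On the other hand, $Y_\ell-Y_1\ge1/3-T$. Thus $T\ge1/12$.

In stationarity each edge is traversed with probability $1/\ell$, so $E|\Delta D|\ge1/(12\ell)$. It follows that $E|D|\ge1/(24\ell)$ and, by (3.2), that $E|D|\ge H/(576\ell^2)$. Since either $\ell=6m$ or $\ell\le3\sqrt H$, the claim follows. ∎

Against partitions we can do much better. The idea is as follows. Merging states on a path of length about $\sqrt H$ makes the walk appear to mix too fast, which flattens the critic's estimate along it. We place many such paths at different heights. A partition can stretch them out again by merging states of different paths, but it must then carry a flux across the gaps between their values. Because states are indivisible, a small flux across a wide gap forces a large error. A large flux takes a long distance to build up, and our Cantor-like spacing ensures that it meets a much wider gap on the way.

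Assume $H\ge256$ and put
$$\ell=4\lfloor\sqrt H/16\rfloor,\qquad N=\lceil32m/\ell\rceil,\qquad \theta=\ell^2(1-\alpha^2)/\alpha^2 .$$
Then $\sqrt H/8\le\ell\le\sqrt H/4$ and $\theta\le6\ell^2/H<1/2$. The states are the pairs $(j,x)$ with $1\le j\le N$ and $1\le x\le\ell$. They form $N$ paths, and an *edge* will mean an edge of one of these paths. Let $P_0$ act as $(1-2\theta)I+2\theta Q$ on each path, let $U$ be the jump to a uniformly chosen state, and set
$$P=\alpha P_0+(1-\alpha)U .$$
This matrix is symmetric and irreducible.

Let $\gamma_j=4^k$, where $8^k$ is the largest power of 8 dividing $j$. For every $n$,
$$\sum_{j<n}\gamma_j\le\sum_{k\ge0}4^k\,n/8^k=2n. \tag{3.3}$$
Define
$$z_1=0,\qquad z_{j+1}=z_j+\tfrac12+\gamma_j,\qquad v(j,x)=z_j+\varphi(x).$$
Thus $0\le v\le3N$. Writing $\bar v$ for the mean of $v$, the cost that produces $v$ is
$$H(v-\alpha Pv)=(1+\alpha)v-\alpha\bar v+2(1+\alpha)\ell^2(I-Q)\varphi .$$
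The last term is at most 5 in absolute value, so this cost lies in $[-8N,11N]$. Consequently
$$V=(v+8N)/(20N) \tag{3.4}$$
is the value function of a cost in $[0,1]$.

**Lemma 3.1** Every interval of length $L\ge5$ contains an open interval, free of values of $v$, whose length $\gamma$ satisfies $\gamma\ge1$ and $\gamma^3\ge L^2/1600$.

**Proof** Choose $k\ge0$ with $5\cdot8^k\le L<40\cdot8^k$. Consider the two rays outside $[0,z_N+1/2]$ and the gaps $(z_j+1/2,z_{j+1})$ with $8^k\mid j$. All have length at least $4^k$. By (3.3), the stretch between two consecutive ones has length at most $3\cdot8^k$. Since $L\ge3\cdot8^k+2\cdot4^k$, the given interval contains a piece of one of them of length $\gamma=4^k$. Finally, $\gamma^3=(8^k)^2\ge L^2/1600$. ∎

Fix any partition with at most $m$ cells. Until the end of the proof of Theorem 3.2 we work in the units of $v$, so that $D=v-Y$ is a function of the state satisfying (2.1). Write $\langle u\rangle=\ell^{-1}\sum_{(j,x)}u(j,x)$ and $\eta=\|D\|_2$. Then
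$$\langle D^2\rangle=\eta^2N,\qquad\langle|D|\rangle\le\eta N .$$

Define the *flux* at level $t\in\mathbb R$ by $F(t)=\langle D\,\mathbf 1\{Y>t\}\rangle$. An edge *crosses* $t$ if $Y\le t$ at one end and $Y>t$ at the other. Take increments along such an edge in the direction of increasing $Y$. Since $UD=0$,
$$D-\alpha PD=(1-\alpha^2)D+\alpha^2(I-P_0)D .$$
By (2.1), this function sums to zero over $\{Y>t\}$. The choice of $\theta$ therefore gives
$$F(t)=\sum_{\text{edges crossing }t}\ell\,(\Delta Y-\Delta v).$$
Recall that $|\Delta v|\le1/\ell$. If $t$ lies in an open interval of length $d\ge2/\ell$ free of values of $Y$, each term is at least $\ell d-1$. For such $t$,
$$F(t)\ge\ell d/2\ge1\quad\text{whenever some edge crosses }t. \tag{3.5}$$

**Lemma 3.2** If $\eta\le1/160$, the set $\{t:F(t)\ge1\}$ has Lebesgue measure at least $N/16$.

**Proof** Call path $j$ good if it has a state with $Y\le z_j+1/8$ and a state with $Y\ge z_j+3/8$. We have $\varphi\le1/8-1/20$ on the first $\ell/4$ states and $\varphi\ge3/8+1/20$ on the last $\ell/4$. A path that is not good therefore contributes at least $1/80$ to $\langle|D|\rangle$, so at least $N/2$ paths are good.

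A good path crosses every level in $(z_j+1/8,z_j+3/8)$. Hence the crossed levels have measure at least $N/8$. The intervals between consecutive values of $Y$ that are shorter than $2/\ell$ have total length at most $2m/\ell\le N/16$. Outside these intervals and the values of $Y$ themselves, (3.5) applies. ∎

To locate the squared error on the real line, define
$$h(t)=\big\langle|D|\,\mathbf 1\{t\text{ lies between }v\text{ and }Y\}\big\rangle,\qquad\text{so that}\quad\int h=\eta^2N .$$

**Lemma 3.3** Let $G$ be an open interval of length $\gamma\ge1$ free of values of $v$. If $y\ge1$ and $0<F\le2y$ on $G$, then
$$\int_Gh\ \ge\ \frac{\gamma^3}{216\,y}.$$

**Proof** Let $n$ be the number of states with $Y$ in the open middle third of $G$. Each contributes at least $(\gamma/3)^2/\ell$ to $\int_Gh$.

The middle third contains an open interval of length $d=\gamma/(3(n+1))$ free of values of $Y$. Pick $t$ in it. As $F(t)>0$, some edge crosses $t$. Either $d<2/\ell$, or (3.5) gives $\ell d/2\le2y$. In both cases $d\le4y/\ell$, that is,
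$$n+1\ge\ell\gamma/(12y).$$
The values of $v$ at the ends of the crossing edge differ by less than 1, so they lie on the same side of $G$. At one end, therefore, $t$ lies between $v$ and $Y$. That state contributes at least $(\gamma/3)^2/\ell$, even if $n=0$. Thus
$$\int_Gh\ge\max\{n,1\}\frac{\gamma^2}{9\ell}\ge(n+1)\frac{\gamma^2}{18\ell}\ge\frac{\gamma^3}{216\,y}.\qquad∎$$

**Theorem 3.2** For all $H,m$ there is a symmetric chain with at most $32m+3\sqrt H$ states on which every partition into at most $m$ cells satisfies
$$\|D\|_2\ge c\min\{1,\ \sqrt H/m\}.$$

**Proof** For $H<256$ this follows from Theorem 3.1. Otherwise use the chain just constructed, and suppose that $\eta\le10^{-5}$. The measure
$$\nu(B)=\langle|D|\,\mathbf 1\{Y\in B\}\rangle+\int_Bh$$
has total mass at most $2\eta N$. The oscillation of $F$ on an interval $B$ is at most $\nu(B)$.

Let $\lambda=10^{-3}$. By the Hardy–Littlewood maximal inequality, the set of centres of intervals $B$ with $\nu(B)>\lambda|B|$ has measure at most $3\nu(\mathbb R)/\lambda\le0.06N<N/16$. By Lemma 3.2, there is a point $t$ outside this set with $y:=F(t)\ge1$.

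Let $B$ be the interval of length $L=500y$ centred at $t$. Then $\nu(B)\le y/2$, and so $y/2\le F\le3y/2$ on $B$. Apply Lemma 3.3 to the gap in $B$ supplied by Lemma 3.1:
$$\frac y2\ge\nu(B)\ge\frac{(500y)^2}{1600\cdot216\,y}>0.7\,y .$$
This is a contradiction, so $\eta>10^{-5}$. In the units of (3.4) the error exceeds $10^{-5}/(20N)$, where $N\le1+256m/\sqrt H$. The number of states is $N\ell\le32m+\ell$. ∎

In the maximum norm, a flux argument at a single level suffices, and it covers randomized encoders as well.

**Theorem 3.3** For all $H,m$ there is a birth and death chain on which every encoder satisfies
$$\|D\|_\infty\ge\min\{1/12,\ H/(144m)\}.$$

**Proof** Take an integer $\ell\ge\max\{H,4m\}$. On $\{0,\dots,\ell\}$, step up with probability $2/3$ and down with probability $1/3$, staying put when blocked. This chain is reversible with $\Phi(x)\propto2^x$. The function $V(x)=1/3+x/(3\ell)$ comes from a cost in $[0,1]$.

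Suppose $\|D\|_\infty\le1/12$. The values of $Y$ then span at least $1/6$, so two consecutive ones differ by some $d\ge1/(6m)$. Choose $t$ strictly between them, and put $Z=\mathbf 1\{Y>t\}$ and $\rho=\min\{EZ,1-EZ\}>0$. Using $ED=0$, then (2.1) and (2.4), and finally $|\Delta V|\le d/2$, we get
$$\rho\|D\|_\infty\ge E[DZ]=\tfrac{H-1}2E[(\Delta Y-\Delta V)\Delta Z]\ge\tfrac{(H-1)d}{4}\Pr(Z\ne Z').$$

Let $b_x=\Pr(Z\ne Z'\mid X=x,\ X'=\min\{x+1,\ell\})$. Let $\tilde Z$ be an independent bit distributed as $Z$ given $X=\ell$. Drawing independent bits along $x,x+1,\dots,\ell,\ell$ shows that $\Pr(Z\ne\tilde Z\mid X=x)\le\sum_{u\ge x}b_u$. Since $\sum_{x\le u}\Phi(x)\le2\Phi(u)$,
$$\rho\le\Pr(Z\ne\tilde Z)\le2\sum_u\Phi(u)b_u\le3\Pr(Z\ne Z').$$
Hence $\|D\|_\infty\ge(H-1)d/12\ge H/(144m)$. ∎

## 4 CLUSTERING BY RANDOM ROUNDING

Mean square quantization minimizes the right side of (2.2). We use a different estimate, in which the horizon multiplies only a conditional mean of the rounding error.

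**Lemma 4.1** For any encoder and any $w\in\mathbb R^m$, with $\xi=w_J-V(X)$,
$$\|D\|_2\le\|\xi\|_2+H\,\big\|E[\xi-\alpha\xi'\mid J]\big\|_2 .$$

**Proof** The variable $u=\xi+D=w_J-W_J$ is a function of $J$. By (2.1), $u-\alpha E[u'|J]=E[\xi-\alpha\xi'|J]$. The left side has norm at least $(1-\alpha)\|u\|_2$. ∎

Take a grid $0=w_1\le\dots\le w_m=1$ with spacings $d_i=w_{i+1}-w_i$. Round a point $u\in(w_i,w_{i+1})$ to index $i$ with probability $(w_{i+1}-u)/d_i$, and otherwise to $i+1$. Round a grid point to its smallest index. Write $\kappa_i(u)$ for these probabilities. The rounding is unbiased: $\sum_i\kappa_i(u)w_i=u$.

This disposes of the term $\xi'$. The term $E[\xi|J]$ measures the failure of the centroid condition, and we choose the grid to make it of second order.

**Lemma 4.2** Let $\mu$ be a finitely supported measure on $[0,1]$ of mass at most 1. Put
$$p_i=\int\kappa_i\,d\mu,\qquad r_i=\int\kappa_i(u)(u-w_i)\,d\mu(u).$$
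There is a grid for which
$$\sum_i\int\kappa_i(u)(u-w_i)^2\,d\mu(u)\le\frac1{m^2},\qquad\sum_{i:\,p_i>0}\frac{r_i^2}{p_i}\le\frac{41}{m^4}.$$

**Proof** For $1\le i<m$ define
$$q_i=\int_{(w_i,w_{i+1})}\frac{(u-w_i)(w_{i+1}-u)}{d_i}\,d\mu(u),$$
with $q_i=0$ if $d_i=0$. Set $q_0=q_m=d_0=d_m=0$. Each $q_i$ is a continuous function on the simplex of spacings. Directly from the definitions, the first sum in the lemma equals $\sum_iq_id_i$, and
$$r_i=q_i-q_{i-1},\qquad q_i\le p_id_i,\qquad q_{i-1}\le p_id_{i-1}. \tag{4.1}$$

Let $\tau_i=\min\{i,m-i\}$. For $1\le i<m$, let $C_i$ be the closed set of spacings at which $i$ maximizes $q_j/\tau_j^2$ over $1\le j<m$. Every point of the simplex lies in some $C_i$ with $d_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma says that closed sets with this property have a common point. At that point,
$$q_i=\sigma^2\tau_i^2\quad(0\le i\le m)$$
for some $\sigma\ge0$. Since $q_i\le d_i\,\mu((w_i,w_{i+1}))/4$, the Cauchy–Schwarz inequality yields
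$$\sigma\lfloor m/2\rfloor\lceil m/2\rceil=\sum_i\sqrt{q_i}\le\tfrac12 .$$
Hence $\sigma\le9/(4m^2)$ and $\max_iq_i\le1/m^2$. The latter proves the first bound. For the second, $|\tau_i-\tau_{i-1}|\le1$ and (4.1) give
$$r_i^2\le4\sigma^2\max\{q_{i-1},q_i\}\le4\sigma^2p_i(d_{i-1}+d_i).$$
So the second sum is at most $8\sigma^2\le41/m^4$. ∎

**Theorem 4.1** Every chain has an encoder with
$$\|D\|_2\le\frac1m+\frac{7H}{m^2}.$$
The encoder rounds $V(x)$ at random to one of two adjacent levels of a grid that depends only on the stationary law of $V(X)$.

**Proof** Apply Lemma 4.2 to that law and set $K(x,i)=\kappa_i(V(x))$. Then $\|\xi\|_2\le1/m$ and $E[\xi|J=i]=-r_i/p_i$. The rounding at the next step is unbiased given $(X,J,X')$, so $E[\xi'|J]=0$. Now use Lemma 4.1. ∎

Theorem 3.2 shows that the randomization cannot always be removed. It can be removed when states are light and not too sticky.

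**Theorem 4.2** If $\Phi(x)\le m^{-5}$ and $P(x,x)\le1/2$ for all $x$, some partition into at most $m$ cells has
$$\|D\|_2\le\frac{\sqrt2}{m}+\frac{11H}{m^2}.$$

**Proof** Put $\omega(x)=\Phi(x)(1-\alpha P(x,x))$, so that $\Phi/2\le\omega\le\Phi$. Apply Lemma 4.2 to the image of $\omega$ under $V$. Assign each state $x$, independently and permanently, to a cell $j(x)$ with law $\kappa_\cdot(V(x))$. Let $\mathbb E$ denote expectation over this assignment. The variables $\xi(x)=w_{j(x)}-V(x)$ are independent, centred and bounded by 1, and $\mathbb E\|\xi\|_2^2\le2/m^2$.

Write $\delta=m^{-5}$ and $f_{xy}=\Phi(x)P(x,y)$. Fix $i$, and put $\chi_x=\mathbf 1\{j(x)=i\}$, $k_x=\mathbb E\chi_x$ and
$$M_i=\sum_x\Phi(x)\chi_x,\qquad\pi_i=\mathbb EM_i\ge p_i,\qquad R_i=\sum_x\Phi(x)\chi_x\,(\xi-\alpha P\xi)(x).$$
Indices with $\pi_i=0$ may be ignored. For the realized partition, the squared norm of the conditional mean in Lemma 4.1 is $\sum_iR_i^2/M_i$, with empty cells contributing zero. Split
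$$R_i=\sum_x\omega(x)\chi_x\xi(x)-\alpha\sum_{x\ne y}f_{xy}k_x\xi(y)-\alpha\sum_{x\ne y}f_{xy}(\chi_x-k_x)\xi(y).$$

The first sum has mean $-r_i$ and variance at most $\sum_x\Phi(x)^2k_x\le\delta\pi_i$. The second is centred, with variance at most $\sum_y(\sum_xf_{xy}k_x)^2\le\delta\pi_i$, because $\sum_xf_{xy}=\Phi(y)\le\delta$. The third is centred, and its terms are uncorrelated unless they involve the same unordered pair. Its variance is thus at most $2\sum f_{xy}^2k_x\le2\delta\pi_i$. As $(2+\sqrt2)^2<12$,
$$\mathbb ER_i^2\le r_i^2+12\delta\pi_i .$$

Also $\operatorname{Var}M_i\le\delta\pi_i$, so the event $M_i<\pi_i/2$ has probability at most $4\delta/\pi_i$. On this event $R_i^2/M_i\le2\pi_i$, since $|R_i|\le2M_i$. Therefore
$$\mathbb E\sum_i\frac{R_i^2}{M_i}\le\sum_i\Big(\frac{2r_i^2}{\pi_i}+24\delta+8\delta\Big)\le\frac{114}{m^4}.$$
By Lemma 4.1 and Minkowski's inequality, $(\mathbb E\|D\|_2^2)^{1/2}$ obeys the stated bound. Hence so does some realization. ∎

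**Corollary 4.1** For all $H\ge2$ and $m\ge2$, each entry of the table in Section 1, capped at 1, is within absolute constant factors of the supremum over the indicated chains of the infimum of the error over the indicated encoders.

**Proof** The upper bounds are (2.3) and Theorems 4.1 and 4.2. The lower bounds over all chains are Theorems 3.1–3.3.

To pass to diffuse chains, replace $S$ by $S\times\{1,\dots,m^5\}$. Let the second coordinate be redrawn uniformly at every step, and let it have no effect on the cost. The new chain is $m$-diffuse and has value function $V(x)$. Averaging any of its encoders over the second coordinate gives an encoder of the old chain with the same law of $(X,J,X',J')$, and thus the same errors. Moreover, a partition by value of the new chain gives a partition of the old one. So Theorems 3.1 and 3.3 transfer for all encoders, and Theorem 3.2 transfers for partitions by value. ∎

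In terms of channel capacity, let $\varepsilon$ be below a small absolute constant. Guaranteeing root mean square error $\varepsilon$ on every chain takes
$$\Theta\big(\sqrt H/\varepsilon\big)\ \text{ symbols with partitions},\qquad\Theta\big(1/\varepsilon+\sqrt{H/\varepsilon}\big)\ \text{ with randomized encoders}.$$
For $\varepsilon\le1/H$, randomization saves $\frac12\log_2H-O(1)$ bits per step. For $m=\lceil H\rceil$, there is a diffuse chain on which even the globally optimal quantizer of the exact value function gives error of order $H^{-1/2}$, while another partition gives $O(1/H)$.

Theorem 4.1 accommodates two further features of the scheme in [2]. First, the encoder may be built from an approximation $\tilde V:S\to[0,1]$. The proof uses no bound on the cost, so it applies to $\tilde V$. By linearity and (2.2), the error then grows by at most $\sqrt H\,\|V(X)-\tilde V(X)\|_2$. Second, the controller may need to read its action off the symbol. If the policy is constant on each of $r$ classes of states, apply Lemma 4.2 to the conditional law of $V(X)$ in each class and transmit the class along with the level. The two bounds of the lemma average over the classes, so the same error bound holds with $rm$ symbols.

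In summary, clustering by value has the best worst-case order among partitions, and it is beaten in mean square once the encoder may randomize or the chain is diffuse. These conclusions concern the value error of the TD(0) equilibrium with a memoryless encoder. We have not optimized the constants or the threshold $m^{-5}$. The grid of Lemma 4.2 comes from an existence argument, and learning it on a slow time scale, as [2] learns its centroids, remains open.
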